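\documentclass[11pt,a4paper]{article}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{The Many-Player Silent Duel with Correlated Shots:\\ Uniqueness and the Consolation Prize}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the many-player silent duel each entrant picks a level of difficulty, the hardest success wins a unit prize, and everyone receives a consolation prize $c$ if all fail. The classical solution takes the successes to be independent, which is seldom true of researchers working on one problem. We allow any exchangeable joint law for the levels at which the players can succeed, provided that the chance of success rises continuously from zero and the support of the law contains the diagonal. When $c=0$ we prove that the game has exactly one Nash equilibrium, for every such law and every number of players. No other prize in $[0,1)$ has this property: for each $c\in(0,1)$ and all sufficiently large numbers of players, there is such a law and an equilibrium in which identical players split into two groups attempting different tasks. If the dependence comes only from a common unknown limit to what is possible, however, the equilibrium is unique for every $c\in[0,1)$.
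\end{abstract}

\section{Introduction}

Imagine that a prize is offered for the strongest theorem on some subject. Each of several equally able mathematicians privately picks a statement and makes one attempt to prove it. Stronger statements are less likely to yield, so each must weigh the risk of failing against the risk of being outdone. This is a many-player `silent duel', usually described in terms of marksmen who walk towards their targets and decide when to fire a single silent shot. Alpern and Howard (2017) proposed it as a model of a research tournament. They found its unique symmetric equilibrium when everyone is paid a consolation prize $c\in[0,1)$ if nobody succeeds.

Their solution rests on the independence of the shots, which makes the chance of beating all one's rivals a power of the chance of beating one. But a false statement is false for everybody, and a problem that is unexpectedly hard for one entrant is probably hard for the rest. We ask whether the model still makes a single prediction when the shots are dependent.

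The answer turns on the consolation prize. Consider all exchangeable laws satisfying the continuity and support conditions of Section~\ref{sec:model}. If $c=0$, each of them gives a unique Nash equilibrium (Theorem~\ref{thm:zero}), and this remains so with smaller prizes for successful runners-up and with costs of difficulty. If $0<c<1$ and there are enough players, some of them give asymmetric equilibria as well as a symmetric one (Theorem~\ref{thm:split}). Between these results lies the case suggested by our example, where an attempt succeeds if the statement is true and the player is independently lucky. There the equilibrium is unique for all $c\in[0,1)$ (Theorem~\ref{thm:frontier}). We do not need a formula for the equilibrium. Instead we compare two strategies at the points where their distribution functions are furthest apart.

The two-player duel is treated in Karlin (1959). For many players with independent shots and $c=0$, the equilibrium is due to Sakaguchi (1978) and its uniqueness to Henig and O'Neill (1992). Presman and Sonin (2006) allow unequal accuracies; see also Hilhorst and Appert-Rolland (2017) for large numbers of players. Perfectly correlated shots give the game of guessing a number without going over, studied by Sakaguchi (2006) and Mendes and Morrison (2014). With $c=0$ this is the visibility game of Lotker, Patt-Shamir and Tuttle (2008), who show that the symmetric equilibrium is unique and approximate it numerically. Mazorra, Schlegel and Mamageishvili (2026) obtain a unique symmetric equilibrium when players of that game can buy several attempts. The work closest to ours is Abraham (2023), who adds a penalty for failure and introduces Gaussian dependence between two players. He solves the cases of correlation $0$ and $\pm1$ and studies the others numerically. We know of no earlier uniqueness theorem for many players under general dependence.

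\section{The model and solution}\label{sec:model}

There are $n\geqslant2$ players, and $0\leqslant c<1$. Each player chooses a firing time $t\in[0,1]$, earlier times being harder. Player $i$ has an unobserved random \emph{threshold} $T_i\in[0,1]\cup\{\infty\}$, and hits if and only if $T_i\leqslant t$. The earliest hit wins $1$, shared equally in a tie. If all miss, each gets $c$. The players randomise independently of one another and of the thresholds.

Let $A(s,t)$ be the event that all $n$ thresholds lie in $(s,t)$. We call the law of $(T_1,\dots,T_n)$ \emph{admissible} if
\begin{itemize}
\item it is exchangeable;
\item the accuracy $a(t)=\Prob(T_i\leqslant t)$ is continuous on $[0,1]$, with $a(0)=0$;
\item $\Prob(A(s,t))>0$ whenever $0\leqslant s<t\leqslant1$, that is, the support contains the diagonal.
\end{itemize}
Alpern and Howard's game has independent uniform thresholds, with firing distance $1-t$. Any exchangeable law with a positive density on $(0,1)^n$ is admissible, so negative dependence is allowed. We do not insist that $a(1)=1$.

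Two subclasses will appear. In a \emph{common shock} law the thresholds are independent given a random state $\omega$, each with distribution function $a_\omega$. By Jensen's inequality the third condition then holds as soon as $a$ is strictly increasing. A \emph{frontier} law is a common shock law of the form $T_i=\max(\Theta,Z_i)$, where $\Theta,Z_1,\dots,Z_n$ are independent and the $Z_i$ have a common distribution function $q$. Here $\Theta$ marks the limit of what is possible and $Z_i$ is private luck.

\begin{theorem}\label{thm:zero}
Let $c=0$. For every $n\geqslant2$ and every admissible law the game has exactly one Nash equilibrium. All players use the same continuous distribution $G$, whose support is an interval $[t_0,1]$, and their payoff is $a(t_0)$. It is the only distribution of this kind for which (with $G(\infty)=1$)
\begin{equation}\label{eq:char}
\E\Big[\ind{T_1\leqslant t}\prod_{j=2}^n\big(1-(G(t)-G(T_j))^+\big)\Big]=a(t_0),\qquad t_0\leqslant t\leqslant1 .
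\end{equation}
\end{theorem}

\begin{theorem}\label{thm:frontier}
For every $n\geqslant2$, every admissible frontier law and every $c\in[0,1)$, the game has exactly one Nash equilibrium, and it is symmetric.
\end{theorem}

We begin with some facts valid for any admissible law and any $c\in[0,1)$. A mixed strategy is a probability measure $G_j$, and we write $G_j(t)=G_j([0,t))$. Given the thresholds, the probabilities that player $j$ has not hit before $t$, and that he never hits, are
\[
S_j(t)=1-G_j([T_j,t)),\qquad M_j=1-G_j([T_j,1])\leqslant S_j(t).
\]
Put
\[
h_i(t)=\E\Big[\ind{T_i\leqslant t}\prod_{j\ne i}S_j(t)\Big],\qquad
w_i(t)=h_i(t)-c\,\E\Big[\ind{T_i\leqslant t}\prod_{j\ne i}M_j\Big].
\]
If ties were resolved in his favour, player $i$ would get $w_i(t)+c\,\E\prod_{j\ne i}M_j$ by firing at $t$. The second term does not depend on $t$.

The function $w_i$ is left-continuous. At $0$, and wherever no opponent has an atom, it is continuous and ties do not matter. For $t>0$ and small $\epsilon$, all the $S_j(t)$ are positive on $A(t-\epsilon,t)$. Hence $w_i(t)>0=w_i(0)$. For the same reason, if an opponent has an atom at $t>0$ then ties strictly reduce $i$'s payoff at $t$, and $w_i(t+)<w_i(t)$ when $t<1$. In particular $w_i$ is upper semicontinuous. Finally, if no opponent puts mass on $[s,t)$, then
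\begin{equation}\label{eq:growth}
w_i(t)-w_i(s)\geqslant(1-c)\,\Prob(A(s,t))>0 .
\end{equation}

The first lemma uses standard arguments. Its existence part follows the approximation method of Dasgupta and Maskin (1986).

\begin{lemma}\label{lem:basic}
A symmetric equilibrium exists. In any equilibrium, $w_i$ attains its maximum $w_i^*$ at every point of $\supp G_i$, nobody has an atom in $[0,1)$, at most one player has an atom at $1$, and the union of the supports is an interval $[t_0,1]$ with $0<t_0<1$.
\end{lemma}

\begin{proof}
Take symmetric equilibria of the games restricted to finer and finer grids, and a subsequence converging weakly to some $G$. The total expected payout, $1-(1-nc)\Prob(\text{all miss})$, is continuous in the firing times. So the equilibrium payoffs converge to the payoff $v$ of the profile $(G,\dots,G)$. A player's payoff is continuous in the firing times wherever his own time differs from all the others. Hence $w_1(t)+c\,\E\prod_{j\neq1} M_j\leqslant v$ whenever $t$ is not an atom of $G$. This extends to all $t$ by left-continuity and continuity at $0$, so $G$ is an equilibrium.

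Now take any equilibrium, and let $w_i^*$ be $i$'s payoff less $c\,\E\prod_{j\ne i}M_j$. In the same way $w_i\leqslant w_i^*$ everywhere. Equality holds $G_i$-almost everywhere, and so on $\supp G_i$ by upper semicontinuity. Thus $0$ lies in no support. No two players share an atom, since the tie would leave them with less than their equilibrium payoffs. If $i$ had an atom at $t<1$, every other $w_j$ would jump down there, so no opponent would put mass on some $[t,t+\epsilon)$. This contradicts \eqref{eq:growth}. A gap following a point $s<1$ of the union of the supports also contradicts \eqref{eq:growth}.
\end{proof}

Fix two players $i,j$ and put $D=G_i-G_j$. Exchanging $T_i$ and $T_j$ in the formula for $h_j$ gives
\begin{equation}\label{eq:pair}
h_i(t)-h_j(t)=\E\Big[\ind{T_i,T_j\leqslant t}\,\big(D(t)-D(T_j)\big)\prod_{l\ne i,j}S_l(t)\Big].
\end{equation}
Call $e_i=\min\supp G_i$ the \emph{entry time} of player $i$.

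\begin{lemma}\label{lem:entry}
In an equilibrium, let $j$ have the latest entry time $e$. If $w_i=h_i$ on $[0,e]$ for all $i\ne j$, then every player enters at $t_0$.
\end{lemma}

\begin{proof}
Suppose $e>t_0$. For $i,l\neq j$, equation \eqref{eq:pair} gives $w_l^*=h_l(e_l)\leqslant h_i(e_l)\leqslant w_i^*$, because $G_l$ vanishes up to $e_l$. So the $w_i^*$ with $i\ne j$ are all equal. One of these players enters at $t_0$, so the common value is $a(t_0)$. Also $w_j(e)\geqslant w_j(t_0)$ and $h_j-w_j$ is non-decreasing, so $h_j(e)\geqslant h_j(t_0)=a(t_0)$.

The supports cover $[t_0,e]$, so some $i\ne j$ has $G_i(s)<G_i(e)$ for all $s<e$. At $t=e$ the integrand in \eqref{eq:pair} is then non-negative, and it is positive on $A(e-\epsilon,e)$ for small $\epsilon$. Hence $w_i(e)=h_i(e)>h_j(e)\geqslant w_i^*$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Here $w_i=h_i$. By Lemma~\ref{lem:entry}, in any equilibrium all players enter at $t_0$ and have payoff $a(t_0)$. Suppose that $G_i\ne G_j$, and label the two players so that the continuous function $D$ has a positive maximum on $[0,1]$. Let $t$ be its last maximiser. Then $t\in\supp G_j$: if $t<1$ this is because $D$ is smaller just after $t$, and if $t=1$ it is because $G_j(1)<1$.

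At this $t$ the integrand in \eqref{eq:pair} is non-negative. It is positive on $A(t_0,t_0+\epsilon)$ for small $\epsilon$, since there $D(T_j)<D(t)$ and $S_l(t)\geqslant G_l(T_l)>0$. So $h_i(t)>h_j(t)=a(t_0)$, a contradiction. Every equilibrium is therefore symmetric, and by Lemma~\ref{lem:basic} it is atomless with support $[t_0,1]$.

Let $G\neq\widetilde G$ be symmetric equilibria with payoffs $v$ and $\tilde v$. Suppose $G-\widetilde G$ has a positive maximum, at $t$. Then $t\in\supp G$, and $G([s,t))\geqslant\widetilde G([s,t))$ for every $s\leqslant t$, strictly for $s$ near $0$. As $A(0,\epsilon)$ has positive probability,
\[
v=h(t)<\tilde h(t)\leqslant\tilde v .
\]
Likewise a positive maximum of $\widetilde G-G$ gives $\tilde v<v$. So only one of these can occur, and we may assume $G\geqslant\widetilde G$ and $v<\tilde v$. But then $G([s,1))\leqslant\widetilde G([s,1))$ for all $s$, whence $v=h(1)\geqslant\tilde h(1)=\tilde v$. This contradiction proves uniqueness.

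Equation \eqref{eq:char} says that $h$ is constant on the support. Since $h(t)=a(t)$ for $t\leqslant t_0$, any solution of the stated kind is an equilibrium.
\end{proof}

When $c>0$ a player also cares about shots fired after his own, and the maximum of $D$ no longer determines the sign of $w_i-w_j$. For frontier laws we can recover the argument by weighting each shot with $q$, as in Alpern and Howard's score distribution.

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
We may assume $c>0$. Since $a(t)=q(t)\Prob(\Theta\leqslant t)$, both factors are positive and continuous on $(0,1]$. Take an equilibrium and put
\[
Y_l(t)=\int_{[0,t)}q\,dG_l,\qquad Y_l^*=\int_{[0,1]}q\,dG_l .
\]
In this proof we condition on $\Theta$ only. For $\Theta\leqslant t$ this replaces $S_l(t)$ by $1-Y_l(t)+Y_l(\Theta)$ and $M_l$ by $1-Y_l^*+Y_l(\Theta)$, and we keep the same letters. For two players $i,j$ let
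\[
\Delta=Y_i-Y_j,\quad \Delta^*=Y_i^*-Y_j^*,\quad R(t)=\prod_{l\ne i,j}S_l(t),\quad R^*=\prod_{l\ne i,j}M_l\leqslant R(t).
\]
Then $f=w_i-w_j$ satisfies
\begin{equation}\label{eq:front}
f(t)=V(t)+m(t)\big(\Delta(t)-\Delta^*\big),
\end{equation}
where
\[
V(t)=q(t)\,\E\big[\ind{\Theta\leqslant t}(R(t)-cR^*)(\Delta(t)-\Delta(\Theta))\big],\qquad
m(t)=c\,q(t)\,\E\big[\ind{\Theta\leqslant t}R^*\big].
\]

The function $m$ is non-decreasing, and we claim that it is positive for $t>t_0$. This is clear if every $Y_l^*<1$. Otherwise $q=1$ on some player's support, so $q(e)=1$ at the latest entry time $e$. The last entrant is then sure to hit when $\Theta\leqslant e$, so Lemma~\ref{lem:entry} applies and $e=t_0$. Thus $q=1$ on $[t_0,1]$. The event $t_0<\Theta\leqslant t$ now has probability $a(t)-a(t_0)>0$, and on it $M_l=Y_l(\Theta)>0$ for all $l$. This proves the claim.

Suppose $G_i\ne G_j$. Both have mass $1$, so for $\tau>0$ below their supports integration by parts gives
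\[
0=\frac{\Delta^*}{q(1)}+\int_\tau^1\Delta\,d(-1/q).
\]
Hence $\Delta^*>0$ forces $\Delta$ to be negative somewhere. Since $\Delta$ is not identically zero, we can in all cases label the players so that
\begin{equation}\label{eq:label}
\min\Delta<0\leqslant\Delta^* .
\end{equation}
Let $t$ be the last minimiser of $\Delta$ on $[0,1]$, and $s<t$ its last maximiser on $[0,t]$. Then $s\in\supp G_j$ and $t\in\supp G_i$ (if $t=1$, \eqref{eq:label} shows that $i$ has an atom there). So $f(s)\leqslant w_i^*-w_j^*\leqslant f(t)$. But $V(s)\geqslant0\geqslant V(t)$, $\Delta(s)\geqslant0>\Delta(t)$ and $t>t_0$. Therefore \eqref{eq:front} gives
\[
f(s)\geqslant-m(s)\Delta^*\geqslant-m(t)\Delta^*>f(t).
\]
This contradiction shows that every equilibrium is symmetric.

Now let $G\ne\widetilde G$ be symmetric equilibria. Equation \eqref{eq:front} holds for $f=\tilde w-w$, with
\[
\Delta=Y-\widetilde Y,\quad \Delta^*=\Delta(1),\quad R=\sum_{l=0}^{n-2}S^l\widetilde S^{\,n-2-l},\quad R^*=R(1),
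\]
and we can again arrange \eqref{eq:label}. A minimiser $t$ of $\Delta$ has $\widetilde Y(t)>0$, so it lies in $\supp\widetilde G$. To the left of $\supp G$ we have $\Delta\leqslant0\leqslant\Delta(1)$, so $\Delta$ has a global maximiser $s\in\supp G$. Hence $f(s)\leqslant\tilde w^*-w^*\leqslant f(t)$.

By \eqref{eq:front}, $f(s)\geqslant0$ and $f(t)\leqslant V(t)$. With positive probability $\Theta$ lies below both supports. In that event $\Delta(\Theta)=0$ and $S(t)-\widetilde S(t)=-\Delta(t)>0$, so $R(t)-cR^*\geqslant(1-c)R(t)>0$. Thus $V(t)<0$, a contradiction.
\end{proof}

\subsection{Special cases and extensions}

Taking $\Theta=0$ and $q(t)=t$ shows that Alpern and Howard's equilibrium is the only one, symmetric or not, for every $c\in[0,1)$. At the opposite extreme the equilibrium can also be written down.

\begin{proposition}
Let all players have the same threshold $\Theta$, uniform on $[0,1]$. In the unique equilibrium each fires at $U(\xi)/U(1)$, where $\xi$ is uniform on $[0,1]$, the measure $dU$ has an atom $U(0)=1$ at zero, and
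\begin{equation}\label{eq:U}
(1-cy^{n-1})\,U'(y)=(n-1)\int_{[0,y]}(1-y+s)^{n-2}\,dU(s).
\end{equation}
For $c=0$ we have $U(y)=\sum_\zeta e^{\zeta y}/\zeta$, summed over the roots of $\sum_{j=0}^{n-1}(-\zeta)^j/j!=0$.
\end{proposition}

\begin{proof}
Equation \eqref{eq:U} is a linear Volterra equation for $U'$, and iteration gives a solution with $U$ strictly increasing. For the strategy $G$ described, $G(\Theta)$ has distribution function $U/U(1)$. So on the support, with $y=G(t)$,
\[
U(1)\,w(t)=\int_{[0,y]}\big((1-y+s)^{n-1}-cs^{n-1}\big)\,dU(s),
\]
and this equals $1$ by \eqref{eq:U}. Below the support $w$ is smaller. So $G$ is an equilibrium, and Theorem~\ref{thm:frontier} applies with $q=1$.

For $c=0$ extend the last identity to all $y\geqslant0$. The Laplace transform of $(1-y)^{n-1}$ is $P(z)/z^n$, where $P(z)=(-1)^{n-1}(n-1)!\sum_{j<n}(-z)^j/j!$. So the transform of $U$ is $z^{n-2}/P(z)$. Since $P+P'=z^{n-1}$, each root $\zeta$ is simple and has residue $1/\zeta$.
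\end{proof}

For example, three players with $c=0$ have $U(y)=e^y(\cos y+\sin y)$ and payoff $1/U(1)\approx0.2662$.

For a general common shock we can prove uniqueness among \emph{symmetric} equilibria over a range of prizes that includes the constant-sum value $c=1/n$. The argument is a monotonicity argument in the spirit of Rosen (1965).

\begin{proposition}\label{prop:shock}
If $n\geqslant3$ and $0\leqslant c\leqslant1/2$, every admissible common shock law has exactly one symmetric equilibrium.
\end{proposition}

\begin{proof}
Let $G,\widetilde G$ be symmetric equilibria. Given $\omega$, put $S(t)=1-\int_0^ta_\omega\,dG$, define $\widetilde S$ likewise, and let $\Delta=\widetilde S-S$ and $R=\sum_{l=0}^{n-2}S^l\widetilde S^{\,n-2-l}$. Then
\[
\tilde w(t)-w(t)=\E\big[a_\omega(t)\big(R(t)\Delta(t)-cR(1)\Delta(1)\big)\big].
\]
Each strategy is a best reply to itself, and $a_\omega\,d(G-\widetilde G)=d\Delta$. So
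\[
0\geqslant\int(\tilde w-w)\,d(G-\widetilde G)=\E\Big[\big(\tfrac12-c\big)R(1)\Delta(1)^2+\tfrac12\int_0^1\Delta^2\,d(-R)\Big].
\]
Every term of $R$ is non-increasing. Almost surely, then, $S$ and $\widetilde S$ are constant on each interval where $\Delta\ne0$. Since $\Delta$ is continuous and starts at $0$, it vanishes. Taking expectations gives $a\,dG=a\,d\widetilde G$, so $G=\widetilde G$.
\end{proof}

Prizes for successful runners-up do not affect uniqueness, and neither do costs. Abraham's penalty for failure is the case where the cost is proportional to $1-a(t)$.

\begin{proposition}\label{prop:rank}
Suppose the hits receive prizes $\pi_1>\pi_2\geqslant\dots\geqslant\pi_n\geqslant0$ in order of time, with ties shared, that misses receive nothing, and that firing at $t$ has a continuous non-increasing cost $K(t)$. For every admissible law there is exactly one Nash equilibrium.
\end{proposition}

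\begin{proof}
Replace both $h_i(t)$ and $w_i(t)$ by $\E[\ind{T_i\leqslant t}\,\Phi((S_j(t))_{j\ne i})]-K(t)$, where $\Phi(s)$ is the expected prize for a hit when each opponent $j$ independently hits earlier with probability $1-s_j$. The function $\Phi$ is symmetric and affine in each variable, and
\[
\Phi(s)\geqslant\pi_1\prod_j s_j,\qquad \frac{\partial\Phi}{\partial s_j}\geqslant(\pi_1-\pi_2)\prod_{l\ne j}s_l .
\]
These bounds give the facts preceding Lemma~\ref{lem:basic}, now with $w_i(t)>w_i(0)$ and with $\pi_1$ in place of $1-c$. The total expected payoff is still continuous in the firing times. Equation \eqref{eq:pair} holds with $\partial\Phi/\partial s_j$ in place of the product, and $\Phi(s,\dots,s)$ is strictly increasing. The proofs of the two lemmas and of Theorem~\ref{thm:zero} therefore apply, with $\pi_1a(t_0)-K(t_0)$ in place of $a(t_0)$.
\end{proof}

\section{Asymmetric equilibria}\label{sec:split}

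We now show that Theorem~\ref{thm:zero} fails for every consolation prize in $(0,1)$, however small.

\begin{theorem}\label{thm:split}
Let $0<c<1$. For all sufficiently large $n$ there is an admissible law, and an equilibrium, in which the players form two non-empty groups whose firing times lie in disjoint sets. The law can be taken to be a common shock with eight states (and $a(1)<1$). Alternatively, it can be taken to have uniform marginals, $a(t)=t$.
\end{theorem}

We shall fix the strategies and then build a law to suit them. A continuous increasing change of time does not alter the game, so we work on $[-1,2]$. Let $\delta=(1-c)/10$ and
\[
t_0=0,\quad t_1=1-2\delta,\quad t_2=2-3\delta,\quad t_3=2-\delta,\quad t_4=2 .
\]
Call $[t_{p-1},t_p]$ \emph{phase} $p$. Players in group $I$ fire with density $1$ on phases 1 and 3, and players in group $J$ with density $1$ on phases 2 and 4. Both strategies have mass $1$. Put $\sigma_p=(-1)^{p-1}$, let $\sigma(t)=\sigma_p$ on phase $p$, and let $D(t)=\int_0^t\sigma$.

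A \emph{curve} is a non-decreasing Lipschitz function $\alpha$ on $[-1,2]$ with $\alpha(-1)=0$. For $t\in[0,2]$ put $L(t)=\int_0^t\alpha$ and $\Delta(t)=\int_0^t\sigma\alpha$, and define
\[
W_\alpha(t)=\alpha(t)\big(e^{-L(t)}-ce^{-L(2)}\big),\qquad
F_\alpha(t)=\alpha(t)\big(e^{-L(t)}\Delta(t)-ce^{-L(2)}\Delta(2)\big).
\]
With about $k$ players in each group, these will be the limits of $kw_I$ and $k^2(w_I-w_J)$ in a state of accuracy $\alpha/k$. Given finitely many curves with positive weights $x_\alpha$, and a constant $\kappa$, write
\[
W=\sum x_\alpha W_\alpha,\qquad f=\sum x_\alpha F_\alpha-\kappa .
\]
By the Lipschitz norm we mean the supremum norm plus the Lipschitz constant. Statements about derivatives hold almost everywhere.

\begin{lemma}\label{lem:design}
There are seven curves, positive weights, a constant $\kappa$ and an $\epsilon>0$ such that $f(t_1)=f(t_2)=f(t_3)=0$ and
\[
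\sigma f\geqslant\epsilon\,\dist(\,\cdot\,,\{t_1,t_2,t_3\}),\qquad W'\leqslant-\epsilon\qquad\text{on }[0,2].
\]
For three of the curves the matrix $(F_\alpha(t_l))_{l=1,2,3}$ is invertible.
\end{lemma}

\begin{proof}
\emph{Three curves to fix the signs.} We first arrange that
\begin{equation}\label{eq:signs}
f(t_0)>0,\quad f(t_1)<0,\quad f(t_2)>0,\quad f(t_3)<0,\quad f(t_4)<0 .
\end{equation}
This is the only place where $c>0$ is used. As $\eta\to0$, $\eta^{-2}F_{\eta\alpha}(t)$ tends to
\[
Q_\alpha(t)=\alpha(t)\big(\Delta(t)-c\Delta(2)\big).
\]
Let $\gamma=(1-c)(1-\delta)\geqslant9\delta$ and $\mu=2+(\gamma+\delta)/(c\delta)$. Consider the non-decreasing step functions that vanish before $t_1$ and continue as follows.
\[
\begin{array}{c|cccccc}
 & t_1 & (t_1,t_2) & t_2 & (t_2,t_3) & t_3 & (t_3,t_4]\\ \hline
\alpha_1 & 1&1&1&2/\delta&2/\delta&2/\delta\\
\alpha_2 & 0&1&1&1&2&2\\
\alpha_3 & 0&0&1&1&1&\mu
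\end{array}
\]
Their values of $\Delta(2)$ are $1+\delta$, $-(1-\delta)$ and $-(\gamma+\delta)/c$. At $t_0,\dots,t_3$ the function $Q_{\alpha_2}+Q_{\alpha_3}$ takes the values $0,\,0,\,\delta,\,7\delta-\gamma$, and at $t_4$ it is negative. Also $Q_{\alpha_1}(t_0)=0$ and $Q_{\alpha_1}(t_1)=-c(1+\delta)$. Adding a small multiple of $Q_{\alpha_1}$, and then taking $\kappa<0$ close to zero, gives the signs in \eqref{eq:signs}.

Approximate the step functions in $L^1$ by curves which have the same values at the $t_l$ and are constant near each $t_l$. Multiply these by a small $\eta$, and their weights by $\eta^{-2}$. The strict inequalities persist, so \eqref{eq:signs} holds.

\emph{One more curve for each phase.} We add these in the order $p=4,3,2,1$. Let $N_p=\{t_l:p\leqslant l\leqslant3\}$, and take the distance to the empty set $N_4$ to be $1$. After stage $p$ the following will hold.
\begin{enumerate}
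\item[(i)] $f=0$ on $N_p$. For some $\epsilon>0$, on each phase $l\geqslant p$ we have $\sigma_lf\geqslant\epsilon\dist(\cdot,N_p)$ and $W'\leqslant-\epsilon$.
\item[(ii)] $\sigma_lf(t_l)<0$ for $0\leqslant l<p$.
\item[(iii)] Every curve is constant just to the left of each $t_l$.
\item[(iv)] For the curves added at stages $p,\dots,3$, the matrix of values of $F_\alpha$ on $N_p$ is invertible.
\end{enumerate}
At stage $p$ let $\ell=t_p-t_{p-1}<1$. Take $\lambda$ large and $\eta=e^{-2\lambda}$. The new curve is zero up to $t_{p-1}-2\eta$, rises linearly to $\lambda$ at $t_{p-1}-\eta$, and then stays constant. This preserves (iii). Give it weight $b\lambda^{-2}e^{L(t_p)}$, where $b=1/\lambda$ if $p=4$, and otherwise $b$ is a bounded number to be chosen. Put
\[
\varphi(t)=e^{\lambda(t_p-t)}\big(D(t)-D(t_{p-1})\big).
\]
Then $b\varphi(2)\to0$ as $\lambda\to\infty$. The new curve has $|\Delta|\leqslant L\leqslant2\lambda\eta$ on $[0,t_{p-1}]$, so its contribution to $f$ there tends uniformly to zero. On $[t_{p-1},2]$ it adds
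\begin{equation}\label{eq:add}
-b\,e^{\lambda(t_p-t)}\ \text{ to }W',\qquad\text{and}\qquad b\varphi+o(1)\ \text{ to }f,
\end{equation}
where the error is measured in the Lipschitz norm.

Write $f_0$ for the function $f$ before this stage. If $p\leqslant3$, choose $b$, and adjust the weights from stages $p+1,\dots,3$, to make $f$ vanish on $N_p$. The coefficients of $b$ in these linear equations tend to $\sigma_p\ell$ at $t_p$ and to $0$ on $N_{p+1}$. So (iv) is preserved, the adjustments are $o(1)$, and
\[
b\to b_0=-\sigma_pf_0(t_p)/\ell>0 .
\]
For every $p$, (ii) now holds when $\lambda$ is large, by \eqref{eq:signs} or by the previous stage.

It remains to check (i). The contribution of the old curves to $W'$ is bounded above, and by (iii) it is non-positive just to the left of $t_p$. The new contribution is at most $-b$ on phase $p$ and tends to $-\infty$ there away from $t_p$. It is negative on later phases. So the bound on $W'$ holds.

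Next, $\sigma_pf_0>0$ near $t_{p-1}$, by (ii) for the previous stage or by \eqref{eq:signs}. The term $\sigma_pb\varphi$ is non-negative on phase $p$, and tends to infinity uniformly on compact subsets of its interior. So for any fixed small $\rho>0$ and large $\lambda$, we have $\sigma_pf>0$ on $[t_{p-1},t_p-\rho]$. This finishes stage 4, because $\sigma_4f_0>0$ near $t_4$ as well.

For $p\leqslant3$, let $C$ exceed the Lipschitz constant of $f_0$, and fix $\rho<\delta/2$ with $2(C+1)\rho<b_0\ell$. On $[t_p-\rho,t_p]$ we have $(\sigma_p\varphi)'\leqslant1-\lambda\ell/2$, so $\sigma_pf(t)\geqslant t_p-t$ for large $\lambda$. For $0\leqslant u\leqslant\rho$ we have $\sigma_p\varphi(t_p+u)\leqslant\ell e^{-\lambda u}$. Using $f(t_p)=0$ and the concavity of $1-e^{-\lambda u}$,
\[
\sigma_pf(t_p+u)\leqslant Cu-b\ell(1-e^{-\lambda u})\leqslant Cu-\frac{b\ell(1-e^{-\lambda\rho})}{\rho}\,u\leqslant-u .
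\]
Finally, on $[t_p+\rho,2]$ the difference $f-f_0$ is $o(1)$ in the Lipschitz norm and vanishes on $N_{p+1}$. So the earlier bound persists there with a smaller $\epsilon$. This proves (i), and stage 1 gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Let group $J$ have $k=\lfloor n/2\rfloor$ players and group $I$ the rest. The strategies have no atoms, so they form an equilibrium when $w_I$ and $w_J$ are maximal on the respective supports. These functions are linear in the law. We may therefore use any finite positive weights and normalise at the end.

\emph{A common shock law.} Take seven states with accuracies $\alpha/k$ and the weights of Lemma~\ref{lem:design}, treating the three weights in its last sentence as unknowns. Add an eighth state with accuracy $\beta/k^2$ and weight $k$. Here $\beta(t)=1+t$ on $[-1,0]$, and $\beta'=g\in L^\infty[0,2]$ is a further unknown.

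In a state of accuracy $\alpha/k$ the chances of not yet having hit are
\[
S_I=1-\frac{L+\Delta}{2k},\qquad S_J=1-\frac{L-\Delta}{2k}.
\]
Put $R=S_I^{n-k-1}S_J^{k-1}$, which tends to $e^{-L}$. Per unit weight the state contributes
\begin{align*}
\alpha(t)\big(R(t)S_J(t)-cR(2)S_J(2)\big)&\quad\text{to } kw_I(t),\\
\alpha(t)\big(R(t)\Delta(t)-cR(2)\Delta(2)\big)&\quad\text{to } k^2\big(w_I(t)-w_J(t)\big).
\end{align*}
For the eighth state use $\alpha=\beta/k$ and multiply by $k$. As $n\to\infty$ we obtain
\begin{equation}\label{eq:limit}
kw_I,\ kw_J\to W+(1-c)\beta,\qquad f_n:=k^2(w_I-w_J)-\kappa\to f .
\end{equation}
These formulae show that the convergence holds in the Lipschitz norm on $[0,2]$, together with first derivatives in the unknowns, uniformly when the unknowns are bounded.

We impose the equations
\begin{equation}\label{eq:system}
kw_I'=0\text{ on phases }1,3,\qquad kw_J'=0\text{ on phases }2,4,\qquad f_n(t_1)=f_n(t_2)=f_n(t_3)=0 .
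\end{equation}
They ask for a zero of a map from $L^\infty[0,2]\times\mathbb R^3$ to itself. The limiting map is affine, with components $W'+(1-c)g$ and $(f(t_l))_{l=1,2,3}$. By Lemma~\ref{lem:design} it is invertible, and it vanishes at the given weights with $g=-W'/(1-c)\geqslant\epsilon$. By the contraction mapping theorem, \eqref{eq:system} has for large $n$ a solution tending to this one, at which the derivative of the map is invertible.

For large $n$ the weights are positive, $\beta$ is strictly increasing and all accuracies are below $1$. So the law is admissible. The difference $f_n-f$ is $o(1)$ in the Lipschitz norm and vanishes at $t_1,t_2,t_3$, so
\begin{equation}\label{eq:slack}
\sigma f_n\geqslant\tfrac12\epsilon\dist(\,\cdot\,,\{t_1,t_2,t_3\}).
\end{equation}
On each phase, therefore, $\max(w_I,\,w_J+\kappa/k^2)$ is the entry belonging to the group that fires there. By \eqref{eq:system} and continuity this maximum is constant on $[0,2]$. Both functions are non-decreasing on $[-1,0]$, so we have an equilibrium.

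\emph{A law with uniform marginals.} Fix such an $n$, with $k\geqslant2$. We must remove the infinite thresholds. Take $0<r_1<r_0$, both small, and append the interval $[2,2+r_0]$ to the time axis. Group $J$ now fires with density $1-r_0$ on phases 2 and 4, and with density $1$ on the new interval. There we write $r=r(t)=2+r_0-t$. Replace all infinite thresholds by one common independent time, uniform on the part where $r<r_1$. All constants below are independent of $r_0$ and $r_1$.

These changes perturb the functions in \eqref{eq:limit}, and their derivatives in the unknowns, by $O(r_0)$. So for small $r_0$ we can solve \eqref{eq:system} again and keep \eqref{eq:slack} with $\epsilon/4$ in place of $\epsilon/2$. The equilibrium conditions then hold on $[-1,2]$, and $w_I(2)$ falls short of its value on group $I$'s support by at least a constant $d>0$. On the new interval there are constants $C_0,C_1>0$ such that
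\[
w_J'\leqslant-C_0\ \text{ and }\ |w_I'|,|w_J'|\leqslant C_1\quad(r>r_1),\qquad |w_I'|,|w_J'|\leqslant C_1/r_1\quad(r<r_1).
\]

We add two kinds of threshold vector. In the first kind one player has a threshold uniform on $[-1,0]$, and all the others share a threshold in the new interval. For each choice of the first player, give the shared thresholds up to time $t$ the total weight
\[
\nu(t)=\theta\Big[\Big(\frac{r_0}{\max(r,r_1)}\Big)^{3/2}-1\Big],\qquad\theta=\frac{C_0}{2k}.
\]
On $[0,2]$ this only adds constants to $w_I$ and $w_J$. Consider a player with $m$ opponents in group $J$, so that $m=k$ for $I$ and $m=k-1$ for $J$. At $t>2$ his function gains, beyond that constant,
\[
\int_2^t\big[(1-t+s)^m-1+m\,r(t)\,(1-t+s)^{m-1}\big]\,d\nu(s).
\]
The first two terms arise when he has the early threshold, and the last when an opponent in $J$ has it. An opponent in $I$ with the early threshold has already hit. The derivative of this gain is $m(r\nu'-2\nu)+O(r_0\nu)$, and $r\nu'$ equals $\frac32(\nu+\theta)$ for $r>r_1$ and $0$ for $r<r_1$. Take $r_0$ small, and then $r_1$ so small that $\nu\geqslant2C_1/r_1$ where $r<r_1$. For some constant $C_2$ the totals now satisfy
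\begin{equation}\label{eq:tail}
-C_2(1+\nu)\leqslant w_J'<0,\qquad (w_I-w_J)'\leqslant C_2-\nu/4\qquad\text{on }[2,2+r_0].
\end{equation}

In the second kind all players share a threshold in the new interval, with weight density $\psi$. This changes nothing before time $2$. Afterwards it adds
\[
\int_2^t\big[(1-t+s)^m-c(1-r(s))^m\big]\psi(s)\,ds .
\]
Choose $\psi$ to make the new $w_J$ constant, that is, with $w_J'$ as in \eqref{eq:tail},
\[
\big(1-c(1-r)^{k-1}\big)\psi(t)=-w_J'(t)+(k-1)\int_2^t(1-t+s)^{k-2}\psi(s)\,ds .
\]
Iteration gives a bounded positive solution. The bracket in the added term is $1-c+O(r_0)$ for both values of $m$. So the addition to $w_I$ is $1+O(r_0)$ times the addition to $w_J$, and the latter is at most $C_2\int_2^t(1+\nu)$. With \eqref{eq:tail} this gives, for the final law,
\[
w_I(t)-w_I(2)\leqslant\int_2^t\Big(C_2-\frac\nu4+O(r_0)(1+\nu)\Big)\,ds<d
\]
when $r_0$ is small. So group $I$ cannot gain by firing in the new interval, and we again have an equilibrium.

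All thresholds are now finite and the law is admissible. Using $a(t)$ as the time variable makes the marginals uniform.
\end{proof}

\section{Conclusion}

Among consolation prizes in $[0,1)$, zero is the only one for which the silent duel has a unique equilibrium for every number of players and every admissible law. A sponsor who pays only for success, with a strictly largest first prize, obtains a single equilibrium whichever admissible law governs the entrants. One who also pays when everybody fails keeps this guarantee for frontier laws, but for other laws identical entrants may specialise.

Two questions remain open. Theorem~\ref{thm:split} fixes $c$ before choosing $n$, so it does not decide whether the constant-sum game $c=1/n$ can have asymmetric equilibria. Nor do we know whether the symmetric equilibrium is unique for $c>0$ beyond the cases of Theorem~\ref{thm:frontier} and Proposition~\ref{prop:shock}.

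\section*{References}

Abraham, L. (2023): ``A game of competition for risk,'' arXiv:2305.18941.

Alpern, S. and J. V. Howard (2017): ``A short solution to the many-player silent duel with arbitrary consolation prize,'' arXiv:1712.00274.

Dasgupta, P. and E. Maskin (1986): ``The existence of equilibrium in discontinuous economic games, I: Theory,'' \emph{Review of Economic Studies}, 53, 1--26.

Henig, M. and B. O'Neill (1992): ``Games of boldness, where the player performing the hardest task wins,'' \emph{Operations Research}, 40, 76--86.

Hilhorst, H. J. and C. Appert-Rolland (2017): ``Mixed-strategy Nash equilibrium for a discontinuous symmetric $N$-player game,'' arXiv:1710.09462.

Karlin, S. (1959): \emph{Mathematical Methods and Theory in Games, Programming, and Economics}, vol.~II, Addison-Wesley.

Lotker, Z., B. Patt-Shamir and M. R. Tuttle (2008): ``A game of timing and visibility,'' \emph{Games and Economic Behavior}, 62, 643--660.

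Mazorra, B., C. Schlegel and A. Mamageishvili (2026): ``Timing games: Probabilistic backrunning and spam,'' arXiv:2602.22032.

Mendes, A. and K. E. Morrison (2014): ``Guessing games,'' arXiv:1401.2493.

Presman, E. and I. Sonin (2006): ``The existence and uniqueness of Nash equilibrium point in an $m$-player game `Shoot later, shoot first!','' \emph{International Journal of Game Theory}, 34, 185--205.

Rosen, J. B. (1965): ``Existence and uniqueness of equilibrium points for concave $n$-person games,'' \emph{Econometrica}, 33, 520--534.

Sakaguchi, M. (1978): ``Marksmanship contests: nonzero sum game of timing,'' \emph{Mathematica Japonica}, 22, 585--596.

Sakaguchi, M. (2006): ``Equilibrium in $n$-player competitive silent games of timing,'' \emph{RIMS K\^oky\^uroku}, 1504.

\end{document}
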